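# Reinforcement Learning from Dynamic Choices: The Dimension Cost of Human Foresight

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Yang and Wang (2023) showed that a near-optimal policy can be learned offline from the choices of a forward-looking, boundedly rational human. In dimension and distribution shift, their guarantee nearly matches the standard one for observed rewards. We show that the minimax rates of the two problems differ, and we determine both. Let $d$ be the feature dimension, $r$ the rank of the features used by the optimal policy, and $\gamma$ the human's discount factor. For a fixed horizon, three actions and $n\ge d$ trajectories, the minimax suboptimality is $\tilde\Theta(\sqrt{r/n})$ with observed rewards and $\tilde\Theta(\sqrt{r/n}+\gamma d/n)$ with choices. The earlier upper bound was $\tilde O(d\sqrt{r/n})$. With a logarithmic horizon, bounded values and constant $\chi^2$ coverage, the extra term grows to $\gamma\sqrt{d/n}$. Thus a myopic human is as informative as a reward signal, while a forward-looking human makes the learner pay for features that the optimal policy never uses. The matching algorithm also improves the known rate for kernel models.

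## 1 Introduction

In the *Dynamic Discrete Choice* (DDC) model, a human picks each action with probability proportional to the exponential of its discounted action value. Li, Yang and Wang (2023), henceforth LYW, used this model for offline *Reinforcement Learning with Human Feedback* (RLHF). Their algorithm, DCPPO, estimates the human's values, recovers the reward, and plans pessimistically. In a linear MDP with single-policy coverage, its suboptimality is $\tilde O(|\mathcal A|H^2e^H\,d\sqrt{r/n})$. They conclude that hiding the reward costs almost nothing in dimension or distribution shift.

This conclusion compares two upper bounds. The appeal of pessimism is that the learner should pay only for what the optimal policy does, which here is measured by $r$. The two kinds of data differ in this respect. A reward describes a single step. A choice also reflects everything the human expects to do later, mistakes included. This leads to the question:

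> *Must a learner who sees only choices pay for dimensions that the optimal policy never uses?*

**Our Results.** The answer is yes, by an amount proportional to $\gamma$. Let $C$ and $D$ bound the second moment and the supremum of the state density ratio between the optimal policy and the human. For $n\ge Cd$, we identify the minimax rate
$$
\sqrt{\frac{Cr}{n}}\;+\;\gamma\min\Big\{\sqrt{\frac{Cd}{n}},\ \frac{Dd}{n}\Big\}.\tag{1}
$$
With observed rewards, the second term disappears.

(i) We prove that (1) is a lower bound for every algorithm (Theorem 3.1). The separation from observed rewards already holds with three steps, three actions, $r=1$, and the coverage assumption of LYW.

(ii) We attain (1) with a debiased form of pessimistic value iteration that does not know $r$, $C$ or $D$ (Theorem 4.3). Without any rank assumption, this lowers the dimension factor of LYW from $d^{3/2}$ to the optimal $d^{1/2}$.

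(iii) For kernel models, the same algorithm removes the polynomial factor in $n$ that multiplies the effective dimension in the bound of LYW (Theorem 5.1).

Our upper and lower bounds match up to factors polynomial in $H$, $|\mathcal A|$, $\log(nd)$ and $e^B$, where $B\le H$ bounds the human's values. We do not optimize these factors, and our power of $e^B$ is larger than that of LYW.

### 1.1 Related Work

**Learning from Dynamic Choices.** The model and its inversion through choice probabilities go back to Rust (1987) and Hotz and Miller (1993). Later work treats reward recovery with anchor actions (Geng et al., 2020; Kang et al., 2025), reward transfer (Hao et al., 2026), and fast rates for entropy-regularized inverse RL (Schlaginhaufen and Kamgarpour, 2026). Chernozhukov et al. (2022) and van der Laan et al. (2025) construct debiased estimators of DDC functionals. Our continuation-value estimate is a one-step correction of that kind, with a pessimistic bound on its remainder. We know of no earlier result that separates choices from rewards in dimension.

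**Offline RL and Pessimism.** Our planning step follows Jin et al. (2021), whose guarantee depends only on uncertainty along the optimal trajectory. Zanette et al. (2021) improved its dependence on $d$. For comparison feedback, Zhu et al. (2023) and Wang et al. (2023) give guarantees close to those for observed rewards.

**Functional Estimation.** Our lower bound uses moment matching, as in entropy estimation (Jiao et al., 2015; Wu and Yang, 2016). The closest result is the $d/(n\log n)$ lower bound of Zeng et al. (2024) for treatment effects with $d$ covariate categories. Their difficulty is present with observed outcomes, whereas ours vanishes once rewards are observed.

We also need pointwise confidence intervals for logistic regression. Those of Jun et al. (2021) require leverages of order $1/d$, which is too restrictive here; see also Lin et al. (2024). We prove the version we need as an auxiliary lemma. Cancelling bias by complex randomization is an idea from measurement-error models (Novick and Stefanski, 2002), and deleting high-leverage points follows Dunagan and Vempala (2004).

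### 1.2 Notations and Preliminaries

An episodic MDP has horizon $H$, a fixed initial state, $A=|\mathcal A|\ge2$ actions, rewards $r_h\in[0,1]$ and transition operators $\mathbb P_h$. Policies are Markov and may be randomized. The value $V_1^\pi$ is the undiscounted expected return, and $\operatorname{SubOpt}(\pi)=V_1^{\pi^*}-V_1^\pi$.

We write $\mathbb E_*$ and $\mathbb E_b$ for expectations over a fresh trajectory of $\pi^*$ and of the human. Plain $\mathbb E$ averages over the data and the algorithm's randomness. We set $\|x\|_M^2=x^\top Mx$, and $[t]_a^b$ is $t$ clipped to $[a,b]$. The letter $c$ denotes positive absolute constants that may change between occurrences.

## 2 Problem Formulation

The learner sees the states and actions of $n$ independent trajectories of the policy
$$
\pi_{b,h}(a\mid s)\propto e^{Q_h(s,a)},\qquad Q_h=r_h+\gamma\,\mathbb P_hV_{h+1},\qquad V_h(s)=\sum_a\pi_{b,h}(a\mid s)Q_h(s,a).\tag{2}
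$$
Here $V_{H+1}=0$, and $\gamma\in[0,1]$ is known. In the *observed-reward* problem, each step also reveals a sample in $[0,1]$ with mean $r_h(s_h,a_h)$.

**Assumption 2.1 (Linear MDP with an Anchor).** There are a known feature map $\phi$ into a separable Hilbert space $\mathcal H$, an action $a_0$, a terminal state $\bot$, and known $R\ge1$ and $B\in[1,H]$ such that:

(i) $\|\phi\|\le1$ and $\phi(s,a_0)=\phi(\bot,a)=0$;

(ii) $r_h=\phi\cdot w_h$ with $\|w_h\|\le R$;

(iii) for bounded $f$ with $f(\bot)=0$, we have $\mathbb P_hf=\phi\cdot u$ for some $u$ with $\|u\|\le R\|f\|_\infty$;

(iv) $Q_h\le B$.

Until Section 5 we take $\mathcal H=\mathbb R^d$ and $R=\sqrt d$. With $B=H$, this is the linear model of LYW with one convention made explicit. A zero feature cannot represent $\mathbb P_h1=1$, so the anchor action is taken to end the episode.

Put $\kappa=Ae^B$ and $R'=2BR$. Then $\pi_{b,h}\ge1/\kappa$, and $Q_h=\phi\cdot\theta_h$ with $\|\theta_h\|\le R'$. Let $\Sigma_h^*$ and $\Sigma_h^b$ be the second moments of $\phi(s_h,a_h)$ under $\pi^*$ and $\pi_b$. Let $\rho_h$ be the density of the law of $s_h$ under $\pi^*$ with respect to its law under $\pi_b$, reset to $0$ at $\bot$.

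**Definition 2.2 (Rank and Coverage).** The class $\mathfrak C(d,r,C,D)$ consists of the instances that have an optimal policy satisfying, for all $h$,
$$
\operatorname{rank}\Sigma_h^*\le r,\qquad \mathbb E_b\,\rho_h(s_h)^2\le C,\qquad \rho_h\le D .
$$
We write $\mathfrak R_n^{\rm choice}$ and $\mathfrak R_n^{\rm reward}$ for the minimax expected suboptimality over this class in the two problems.

LYW state their rank condition for $\Sigma_h^b$, but their proof uses the weaker condition on $\Sigma_h^*$ adopted here. Their coverage assumption is that, with high probability,
$$
\sum_{i=1}^n\phi(s_h^i,a_h^i)\phi(s_h^i,a_h^i)^\top\succeq c^\dagger n\,\Sigma_h^*\quad\text{for all }h.\tag{3}
$$
If (3) holds with probability at least $1/2$, then $\Sigma_h^*\preceq(2/c^\dagger)\Sigma_h^b$. For $f$ as in (iii), it follows that
$$
(\mathbb E_*f(s_{h+1}))^2\le\mathbb E_*(\mathbb P_hf)^2\le(2/c^\dagger)\,\mathbb E_bf(s_{h+1})^2 .
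$$
So one can take $C=\max\{1,2/c^\dagger\}$. One can always take $C=D=\kappa^H$.

## 3 Lower Bound for Learning from Dynamic Choices

**Theorem 3.1 (Cost of Foresight).** Let $A=3$, $H\ge3$, $d\ge2$, $1\le r\le d$, and $6\le C\le D\le6(7/6)^H$. For all $n\ge 1$, $B\in[1,H]$ and $\gamma\in[0,1]$,
$$
\mathfrak R_n^{\rm choice}\ \ge\ c\min\Big\{1,\sqrt{\frac{Cr}{n}}\Big\}+\frac{c\,\gamma}{\log^2d}\min\Big\{1,\sqrt{\frac{Cd}{n}},\frac{Dd}{n}\Big\}.
$$
The first term is also a lower bound for $\mathfrak R_n^{\rm reward}$.

*Proof.* See Appendix A. ∎

Some restriction on $D$ in terms of $H$ is necessary, because the density ratio never exceeds $\kappa^H$.

In the hard instance, one action leads to $d-1$ possible states. In each of them the best action has the same feature and pays $1$, so the optimal continuation is easy to learn. Each state also has an inferior action with its own feature, which the human sometimes takes.

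The human's earlier choice reveals $r_h+\gamma\mathbb P_hV_{h+1}$. To isolate $r_h$, the learner must therefore know the average payoff of these mistakes. That average is a nonlinear function of $d-1$ choice probabilities, and estimating it takes nearly $d$ observations.

**Corollary 3.2 (Separation under Single-Policy Coverage).** Let $H=A=3$ and $r=1$, and let $d$ exceed an absolute constant. For each $n$ there is a family of instances over which every algorithm has worst-case expected suboptimality at least
$$
c\,\gamma\min\{1,d/n\}/\log^2d .
$$
Every member satisfies (3) with $c^\dagger=1/30$, with probability at least $1-3\exp(-c\min\{n,d/\log^2d\})$.

*Proof.* See Appendix A.5. ∎

## 4 Policy Learning via Debiased Pessimistic Value Iteration

Split the trajectories into folds $0,1,\dots,H$ of size $m=\lfloor n/(H+1)\rfloor$, and set $\delta=\kappa^{-H}/n$. We assume $m\ge1$, since our bounds are otherwise trivial. Throughout, $\mathcal L$ denotes a factor $(HAe^B\log(2nR))^{c}$.

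### 4.1 First Step: Confidence Intervals for Human Action Values

Let $\sigma$ be the logistic function. For a ridge parameter $\lambda>0$ and a sufficiently large absolute constant $c_1$, set
$$
L=\lceil\log(8m/\delta)\rceil,\qquad\chi=(e^BL)^{c_1},\qquad\beta=\chi\,(1+\sqrt\lambda R').
$$

**Lemma 4.1 (Pointwise Logistic Intervals).** Fix at most $m$ vectors $x_i\in\mathcal H$ and let $\Lambda=\lambda I+\sum_ix_ix_i^\top$. Let $y_i\sim\operatorname{Ber}(\sigma(x_i\cdot\theta))$ be independent, where $\|\theta\|\le R'$ and $|x_i\cdot\theta|\le B$. If $\max_i\|x_i\|^2_{\Lambda^{-1}}\le1/\beta$, there is a randomized estimator $\hat\theta$ such that, for each $x\in\mathcal H$,
$$
\Pr\big(|x\cdot(\hat\theta-\theta)|>\beta\|x\|_{\Lambda^{-1}}\big)\le\delta .
$$

*Proof.* See Appendix D.2. ∎

For an index set $S$, write $\Lambda_S=\lambda I+\sum_{i\in S}x_ix_i^\top$. Call $S$ *admissible* if $\|x_i\|^2_{\Lambda_S^{-1}}\le1/\beta$ for all $i\in S$. Unions of admissible sets are admissible, so there is a largest one, the *core*. It is found by deleting violating indices one at a time.

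> **Algorithm 1: Estimating Human Action Values.** For each $h$, using fold $0$:
>
> 1. For trajectory $i$, draw $a'$ uniformly from $\mathcal A\setminus\{a_0\}$. If $a_h^i\in\{a',a_0\}$, set $x_i=\phi(s_h^i,a')$ and $y_i=\mathbf 1\{a_h^i=a'\}$. Otherwise set $x_i=0$ and let $y_i$ be a fair coin.
> 2. Find the core $S$, and apply Lemma 4.1 to it to obtain $\hat\theta_h$.
> 3. Output $\hat Q_h=[\phi\cdot\hat\theta_h]_0^B$ and $W_h=\min\{B,\beta\|\phi\|_{\Lambda_S^{-1}}\}$.

By (2), given the $x_i$, the labels are independent with means $\sigma(x_i\cdot\theta_h)$. The core depends only on the $x_i$. Hence, for every fixed pair $z=(s,a)$,
$$
\Pr\big(|\hat Q_h(z)-Q_h(z)|>W_h(z)\big)\le\delta.\tag{4}
$$

### 4.2 Second Step: Removing the Human Continuation Value

Substituting $\hat Q_h$ into the formula for $V_h$ gives an error of first order in $W_h$. The observed action lets us reduce it to second order. For $s\ne\bot$, define
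$$
Y_h(s,a)=\hat Q_h(s,a)+1-\mathbf 1\{a=a_0\}\sum_{a'}e^{\hat Q_h(s,a')}+e^B\max_{a'}W_h(s,a')^2 .
$$
Set $Y_h(\bot,\cdot)=0$ and $Y_{H+1}=0$. Let $\bar V_h(s)=\sum_a\pi_{b,h}(a\mid s)Y_h(s,a)$.

**Lemma 4.2 (Second-Order Upper Estimate).** If $|\hat Q_h-Q_h|\le W_h$ at every action of $s$, then
$$
0\le\bar V_h(s)-V_h(s)\le e^B\max_aW_h(s,a)^2 .
$$

*Proof.* Let $s\ne\bot$ and put $\Delta_a=(\hat Q_h-Q_h)(s,a)$. Since $\pi_{b,h}(a_0\mid s)e^{Q_h(s,a)}=\pi_{b,h}(a\mid s)$,
$$
\bar V_h(s)-V_h(s)=e^B\max_aW_h(s,a)^2-\sum_a\pi_{b,h}(a\mid s)\big(e^{\Delta_a}-1-\Delta_a\big).
$$
Now use $0\le e^\Delta-1-\Delta\le e^B\Delta^2$ for $|\Delta|\le B$. ∎

Let $M=H+4\kappa B^2$, which bounds the regression targets below, and let $\beta'=M\big(\sqrt\lambda R+\sqrt{2\log(2/\delta)}\big)$.

> **Algorithm 2: Debiased Pessimistic Value Iteration.** Set $\tilde V_{H+1}=0$. For $h=H,\dots,1$, using fold $h$ and $\phi_i=\phi(s_h^i,a_h^i)$:
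>
> 1. Set $\Lambda_h=\lambda I+\sum_i\phi_i\phi_i^\top$ and $\hat u_h=\Lambda_h^{-1}\sum_i\phi_i\big(\tilde V_{h+1}(s^i_{h+1})-\gamma Y_{h+1}(s^i_{h+1},a^i_{h+1})\big)$.
> 2. Set $\hat G_h=[\phi\cdot\hat u_h]_{-M}^M$ and $\Gamma_h=\min\{2M,\beta'\|\phi\|_{\Lambda_h^{-1}}\}$.
> 3. Set $\tilde Q_h=[\hat Q_h+\hat G_h-W_h-\Gamma_h]_0^{H-h+1}$.
> 4. Let $\tilde\pi_h$ be greedy for $\tilde Q_h$, and set $\tilde V_h=\max_a\tilde Q_h(\cdot,a)$.

### 4.3 Suboptimality Gap

**Theorem 4.3 (Matching Upper Bound).** With $\lambda=1/R'^2$, Algorithms 1 and 2 satisfy, on every instance of $\mathfrak C(d,r,C,D)$ with $r,C\ge1$,
$$
\mathbb E\operatorname{SubOpt}(\tilde\pi)\le\mathcal L\,\Big(\sqrt{\frac{Cr}{n}}+\gamma\min\Big\{1,\sqrt{\frac{Cd}{n}},\frac{Dd}{n}\Big\}\Big).
$$
Moreover, $\mathfrak R_n^{\rm reward}\le\mathcal L\sqrt{Cr/n}$.

*Proof.* See Appendix B. ∎

**Remark.** For three actions, Theorems 3.1 and 4.3 give the following minimax rates, up to logarithmic factors.

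| Regime | Observed rewards | Choices |
|---|---|---|
| Fixed $H\ge3$, $n\ge d$ | $\sqrt{r/n}$ | $\sqrt{r/n}+\gamma d/n$ |
| $H=\lceil7\log n\rceil$, fixed $B$, $C\ge6$, unrestricted $D$, $n\ge Cd$ | $\sqrt{Cr/n}$ | $\sqrt{Cr/n}+\gamma\sqrt{Cd/n}$ |

In the first regime, accuracy $\varepsilon\le c\gamma/\log^2d$ takes $\tilde\Theta(r/\varepsilon^2+\gamma d/\varepsilon)$ trajectories. The bound of LYW is $\tilde O(rd^2/\varepsilon^2)$.

## 5 Extension to Reproducing Kernel Hilbert Space

Now let $\mathcal H$ be arbitrary, and define
$$
d^{\rm pop}=\sum_{h=1}^H\operatorname{Tr}\big((n\Sigma_h^b+I)^{-1}\Sigma_h^*\big)^{1/2},\qquad d_n=\max_h\operatorname{Tr}\big(n\Sigma_h^b(n\Sigma_h^b+I)^{-1}\big).
$$
The first quantity is the population effective dimension of LYW with unit regularization.

**Theorem 5.1 (Suboptimality Gap for RKHS).** Under Assumption 2.1 and the coverage conditions of Definition 2.2, Algorithms 1 and 2 with $\lambda=4\chi^2R'^2$ satisfy
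$$
\mathbb E\operatorname{SubOpt}(\tilde\pi)\le\mathcal L\,\Big(d^{\rm pop}+\gamma\min\Big\{\sqrt{\frac{Cd_n}{n}},\frac{Dd_n}{n}\Big\}+\frac1n\Big).
$$

*Proof.* See Appendix C. ∎

**Remark.** Fix $H$, $A$ and $R$. Under the polynomial decay assumption of LYW, the Mercer features satisfy $\sup_z\phi_j(z)^2=O(j^{-\alpha})$, where $\alpha=\mu(1-2\tau)>1$ in their notation. Splitting the trace after $n^{1/\alpha}$ coordinates gives $d_n=O(n^{1/\alpha})$.

Since $\Sigma_h^*\preceq\kappa^H\Sigma_h^b$, Theorem 5.1 always gives $\tilde O(n^{1/(2\alpha)-1/2})$. It gives $\tilde O(n^{-1/2})$ if, in addition, each $\Sigma_h^*$ has finite rank and $\alpha\ge2$. The rate that LYW report under favorable coverage is $n^{\kappa^*-1/2}$, with an exponent $\kappa^*>1/(\alpha-1)$.

## 6 Conclusion

We determined how offline learning from dynamic choices depends on dimension, rank, distribution shift and the human's discount factor. Compared with observed rewards, choices carry one extra cost: the learner must estimate what the human expects to earn from actions that the optimal policy never takes. A second-order correction reduces this cost to its minimax value, and no algorithm removes it when $\gamma>0$.

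## References

- Chernozhukov, Escanciano, Ichimura, Newey and Robins (2022). Locally robust semiparametric estimation. *Econometrica*.
- Dunagan and Vempala (2004). Optimal outlier removal in high-dimensional spaces. *JCSS*.
- Geng, Nassif, Manzanares, Reppen and Sircar (2020). Deep PQR: Solving inverse reinforcement learning using anchor actions. arXiv:2007.07443.
- Hao, van der Laan, Bibaut and Kallus (2026). Reward transfer from inverse reinforcement learning: A coupled minimax approach. arXiv:2605.27834.
- Hotz and Miller (1993). Conditional choice probabilities and the estimation of dynamic models. *Review of Economic Studies*.
- Jiao, Venkat, Han and Weissman (2015). Minimax estimation of functionals of discrete distributions. *IEEE Trans. Inf. Theory*.
- Jin, Yang and Wang (2021). Is pessimism provably efficient for offline RL? *ICML*.
- Jun, Jain, Mason and Nassif (2021). Improved confidence bounds for the linear logistic model and applications to bandits. arXiv:2011.11222.
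- Kang, Yoganarasimhan and Jain (2025). An empirical risk minimization approach for offline inverse RL and dynamic discrete choice model. arXiv:2502.14131.
- Li, Yang and Wang (2023). Reinforcement learning with human feedback: Learning dynamic choices via pessimism. arXiv:2305.18438.
- Lin, Su, Mou, Ding and Wainwright (2024). When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909.
- Novick and Stefanski (2002). Corrected score estimation via complex variable simulation extrapolation. *JASA*.
- Pisier (1986). Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Mathematics* 1206.
- Rust (1987). Optimal replacement of GMC bus engines. *Econometrica*.
- Schlaginhaufen and Kamgarpour (2026). Fast rates for inverse reinforcement learning. arXiv:2605.14599.
- van der Laan, Bibaut and Kallus (2025). Efficient inference for inverse reinforcement learning and dynamic discrete choice models. arXiv:2512.24407.
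- Wang, Liu and Jin (2023). Is RLHF more difficult than standard RL? *NeurIPS*.
- Wu and Yang (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inf. Theory*.
- Zanette, Wainwright and Brunskill (2021). Provable benefits of actor-critic methods for offline reinforcement learning. *NeurIPS*.
- Zeng, Balakrishnan, Han and Kennedy (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.
- Zhu, Jordan and Jiao (2023). Principled reinforcement learning with human feedback from pairwise or K-wise comparisons. *ICML*.

## A Proof for Theorem 3.1

### A.1 A Testing Problem

There are $N$ cells. Cell $i$ has probability $p_i$ and a parameter $\vartheta_i\in[0,1)$. An *observation* is a cell $i\sim p$ together with an action drawn from $\operatorname{softmax}(0,1,\vartheta_i)$. Define
$$
v(\vartheta)=\frac{e+\vartheta e^\vartheta}{1+e+e^\vartheta},\qquad\bar v=\sum_ip_i\,v(\vartheta_i).
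$$
On $[0,1]$, the function $v$ is increasing and at most $1$.

**Lemma A.1.** For all large $N$, there are $\bar\tau\in[c/\log^2N,1]$, $v_0\in[v(0),1]$ and priors $\Pi_\pm$ on $(p,\vartheta)$ with the following properties, where $T=\lfloor N\bar\tau/2\rfloor$ and $\Delta=c/(\bar\tau\log^2N)$.

(i) Under $\Pi_\pm$, we have $\pm(\bar v-v_0)\ge\Delta$ with probability at least $15/16$.

(ii) The two mixture laws of $T$ observations are within total variation distance $1/8$.

*Proof.* Reparametrize a cell by $x=e^\vartheta/(1+e+e^\vartheta)$. All three action probabilities are affine in $x$, and
$$
v=\frac{e(1-x)}{1+e}+x\log\frac{(1+e)x}{1-x},\qquad\frac{d^2v}{dx^2}=\frac1{x(1-x)^2}>0 .
$$
Let $\xi_+$ be uniform on $\{0.25,0.35\}$ and let $\xi_-$ be the point mass at $0.3$. These values of $x$ correspond to $\vartheta\in(0,1)$. The two laws have the same mean, and $c_0=\int v\,d(\xi_+-\xi_-)>0$.

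Let $k=\lceil\log N\rceil$. Markov's polynomial inequality states that $|P'(0)|\le2k^2\max_{[0,1]}|P|$ when $\deg P\le k$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\zeta$ on $[0,1]$ with total variation norm $\|\zeta\|\le2k^2$ and $\int P\,d\zeta=P'(0)$ for all such $P$.

Independently for each cell, draw $\tau_i\sim|\zeta|/\|\zeta\|$ and let $\epsilon_i$ be the sign of $\zeta$ at $\tau_i$. Under $\Pi_\pm$, draw $x_i\sim\xi_{\pm\epsilon_i}$. Set $p_i\propto\tau_i$, with $p$ uniform if all $\tau_i$ vanish. The two laws of $(\tau_i,x_i)$ differ by
$$
\zeta\otimes(\xi_+-\xi_-)/\|\zeta\|.\tag{5}
$$
Since $\int\tau\,d\zeta=1$, the common mean $\bar\tau$ of $\tau_i$ is at least $1/(2k^2)$.

**Part (i).** Let $v_\pm=\mathbb E_\pm[\tau_iv(\vartheta_i)]/\bar\tau$ and $v_0=(v_++v_-)/2$. By (5), $v_+-v_-\ge c_0/(2k^2\bar\tau)$. Chebyshev's inequality, applied to $\sum\tau_i$ and $\sum\tau_iv(\vartheta_i)$, gives $\bar v=v_\pm+O(N^{-1/2}/\bar\tau)$ with probability at least $15/16$. This error is negligible compared with the gap.

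**Part (ii).** First give cell $i$ a $\operatorname{Poisson}(\tau_i)$ number of visits. The probability that it receives exactly the action sequence $(b_1,\dots,b_j)$ is
$$
\frac{e^{-\tau_i}\tau_i^j}{j!}\prod_{l=1}^j\Pr(b_l\mid x_i).
$$
For $j\le1$ the product is affine in $x_i$, so its integral against $\xi_+-\xi_-$ is zero. For $j\ge2$, expand $e^{-\tau}$. Every monomial of degree between $2$ and $k$ integrates to zero against $\zeta$. So the total variation distance for one cell is at most
$$
\sum_{j+l>k}\frac1{j!\,l!}=\sum_{s>k}\frac{2^s}{s!}=o(1/N).
$$
The cells are independent, so the two Poisson experiments are within $o(1)$ of each other.

By Chebyshev's inequality, there are at least $T$ visits with probability $1-o(1)$. Given the parameters and the number of visits, the visits in random order are independent observations. Keeping the first $T$ proves (ii). ∎

### A.2 A Corridor that Sets the Coverage

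All features are zero or coordinate vectors. At each step, each coordinate is assigned a reward and a next-state law. Unused coordinates pay $0$ and lead to $\bot$. Thus Assumption 2.1(i)–(iii) holds with $R=\sqrt d$. In both constructions we will have $Q_h\le1$.

The episode begins with a corridor of $J$ states. In each of them, both $a_1$ and $a_2$ have feature $e_1$ and lead onward. The first transition succeeds with probability $t$ and otherwise leads to $\bot$. The others always succeed. The corridor ends at a state $s^\dagger$ at step $J+1$.

Corridor rewards are set to $1-\gamma\mathbb P_hV_{h+1}\in[0,1]$, so both onward actions have $Q_h=1$. The human therefore continues with probability $q=2e/(1+2e)$ at each corridor state, where $7/6<1/q<6/5$. Continuing is optimal. Hence $\pi^*$ reaches $s^\dagger$ with probability $t$, and the human does so with probability $tq^J$.

Given $D'\in[6,D]$, let $J$ be the largest integer in $[1,H-2]$ with $5q^{-J}\le D'$. Maximality and $D'\le6(7/6)^H$ give
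$$
q^J\le9/D'.\tag{6}
$$

### A.3 The Foresight Term

If $d$ is bounded by an absolute constant, this term is dominated by the rank term. So let $N=d-1$ be large, and take the objects of Lemma A.1.

At $s^\dagger$, the actions are as follows.

- Action $a_1$ has feature $e_1$, pays $1-\gamma\bar v$, and leads to cell $i$ with probability $p_i$.
- Action $a_2$ has feature $e_2$, pays $1-\gamma v_0$, and leads to a state $o$.

In cell $i$, action $a_1$ has feature $e_d$ and pays $1$, while $a_2$ has feature $e_i$ and pays $\vartheta_i$. At $o$, action $a_1$ has feature $e_d$ and $a_2$ has feature $0$. The episode then ends. An optimal policy uses one feature per step, so its rank is one.

The human's values at $s^\dagger$ are
$$
Q_{J+1}(s^\dagger,\cdot)=\big(0,\ 1,\ 1-\gamma(v_0-v(0))\big).
$$
They do not depend on $(p,\vartheta)$. The optimal undiscounted values of $a_1$ and $a_2$ are $2-\gamma\bar v$ and $2-\gamma v_0$, so the best action does depend on $(p,\vartheta)$.

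**Coverage.** Put $\nu=T/(72n)$. Let $D'$ be the point of $[6,D]$ nearest to $\sqrt{C/\nu}$, and set $t=\min\{1,C/D',D'\nu\}$. Checking the three possible positions of $\sqrt{C/\nu}$ gives
$$
t\ge\min\{1,\sqrt{C\nu},D\nu\}.\tag{7}
$$
The human takes each of $a_1,a_2$ at $s^\dagger$ with probability at least $1/5$. Hence $\rho_h\le5q^{-J}\le D'$. For $h\ge2$, we get $\mathbb E_b\rho_h^2=\mathbb E_*\rho_h\le tD'\le C$. All these instances therefore lie in $\mathfrak C(d,1,C,D)$.

**Indistinguishability.** The dataset can be simulated from a stream of observations, using randomness whose law does not depend on $(p,\vartheta)$. By (6), the expected number of observations used is at most $ntq^J\le9n\nu=T/8$. By Markov's inequality and Lemma A.1(ii), the two mixture laws of the dataset are within total variation distance $1/4$.

**Loss.** Let $\psi$ be the probability that the learned policy takes $a_1$ at $s^\dagger$. No policy earns more than $\pi^*$ in the corridor, or reaches $s^\dagger$ with probability above $t$. On the events of Lemma A.1(i), the suboptimality is thus at least $t\gamma\Delta\psi$ under $\Pi_+$ and at least $t\gamma\Delta(1-\psi)$ under $\Pi_-$. The two Bayes risks sum to at least $t\gamma\Delta(1-\frac14-\frac2{16})$. Finally, (7) and $\bar\tau\le1$ give
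$$
t\Delta\ge\frac{c}{\log^2d}\min\Big\{1,\sqrt{\frac{Cd}n},\frac{Dd}n\Big\}.
$$

### A.4 The Rank Term

Take $t=1$, $D'=C$ and $r'=\min\{r,\lfloor d/2\rfloor\}$. Treat $s^\dagger$ as one more corridor state, leading to a uniformly chosen state $j\in\{1,\dots,r'\}$. There, $a_1$ and $a_2$ have features $e_{2j-1}$ and $e_{2j}$, and pay $\frac12+\epsilon_j\Delta'$ and $\frac12-\epsilon_j\Delta'$. The signs $\epsilon_j$ are unknown, and $\Delta'\le1/4$. These instances lie in $\mathfrak C(d,r,C,C)$.

The human's value at state $j$ does not depend on $\epsilon_j$, so only visits to $j$ carry information about this sign. By (6), their expected number is at most $9n/(Cr')$. Each visit contributes $O(\Delta'^2)$ to the Kullback–Leibler divergence, even if Bernoulli rewards are observed.

Choose $\Delta'=c\min\{1,\sqrt{Cr'/n}\}$. By Pinsker's inequality, instances differing in one sign are within total variation distance $1/2$. Under uniformly random signs, every learner then errs at each state with probability at least $1/4$, and loses at least $c\Delta'$ in expectation.

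The larger of the bounds in A.3 and A.4 is at least half their sum. This proves the theorem. ∎

### A.5 Proof for Corollary 3.2

Use Section A.3 with $H=3$ and $C=D=6$. The loss bound follows from $\min\{1,\sqrt y,y\}=\min\{1,y\}$.

All Gram matrices are diagonal. At each step, $\pi^*$ uses a single coordinate, with probability $1$ or $t$. The human uses that coordinate with at least $1/15$ of this probability. Since $nt\ge c\min\{n,d/\log^2d\}$, a Chernoff bound at each of the three steps gives (3). ∎

## B Proof for Theorem 4.3

**Step (1): A bound in terms of the widths.** This step holds for every $\mathcal H$ and $\lambda$.

Condition on folds $0,h+1,\dots,H$ and on the randomness of Algorithm 1. The regression targets at step $h$ are then independent and bounded by $M$. Their conditional mean is
$$
G_h=\mathbb P_h(\tilde V_{h+1}-\gamma\bar V_{h+1}).
$$
Both functions vanish at $\bot$, so $G_h=\phi\cdot u$ with $\|u\|\le RM$.

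At a fixed $z$, the ridge bias is at most $\sqrt\lambda RM\|\phi(z)\|_{\Lambda_h^{-1}}$. The noise has coefficients $\phi(z)^\top\Lambda_h^{-1}\phi_i$, whose squares sum to at most $\|\phi(z)\|^2_{\Lambda_h^{-1}}$. Hoeffding's inequality, conditionally on the $\phi_i$, gives
$$
\Pr\big(|\hat G_h(z)-G_h(z)|>\Gamma_h(z)\big)\le\delta.\tag{8}
$$

Let $I_h(z)$ and $I'_h(z)$ indicate the failure events in (4) and (8), with $I_{H+1}=0$. Define
$$
\mathcal E_h=2M\Big(I_h+I_h'+\mathbb P_h\sum_aI_{h+1}(\cdot,a)\Big).
$$
Then $\mathbb E\,\mathcal E_h(z)\le2M(A+2)\delta$ for each $z$.

Let $X_h$ be $\tilde Q_h$ before clipping. By (2),
$$
r_h+\mathbb P_h\tilde V_{h+1}-X_h=(Q_h-\hat Q_h+W_h)+(G_h-\hat G_h+\Gamma_h)+\gamma\,\mathbb P_h(\bar V_{h+1}-V_{h+1}).
$$
The function $r_h+\mathbb P_h\tilde V_{h+1}$ lies in the clipping interval. By Lemma 4.2, the Bellman error $\iota_h=r_h+\mathbb P_h\tilde V_{h+1}-\tilde Q_h$ therefore satisfies
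$$
-\mathcal E_h\le\iota_h\le2W_h+2\Gamma_h+\gamma e^B\,\mathbb P_h\max_aW_{h+1}(\cdot,a)^2+\mathcal E_h,
$$
where $W_{H+1}=0$.

Telescoping, and using that $\tilde\pi$ is greedy, gives
$$
\operatorname{SubOpt}(\tilde\pi)\le\sum_h\big(\mathbb E_*\iota_h-\mathbb E_{\tilde\pi}\iota_h\big).
$$
For every policy, including the data-dependent $\tilde\pi$, the law of $(s_h,a_h)$ has density at most $\kappa^H$ with respect to its law under $\pi_b$. As $\delta=\kappa^{-H}/n$, the terms $\mathcal E_h$ contribute at most $\mathcal L/n$ in expectation. Hence
$$
\mathbb E\operatorname{SubOpt}(\tilde\pi)\le\sum_h\mathbb E\,\mathbb E_*\Big[2(W_h+\Gamma_h)(s_h,a_h)+\gamma e^B\max_aW_h(s_h,a)^2\Big]+\frac{\mathcal L}n.\tag{9}
$$

**Step (2): Bounding the widths.** Let $x$ be a fresh vector generated as in line 1 of Algorithm 1. For every $f\ge0$ with $f(0)=0$,
$$
\mathbb E_bf(\phi(s_h,a_h))\le A\,\mathbb E_xf(x).\tag{10}
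$$
Apply Lemma D.1 and (10) to $W_h$. Apply Lemma D.1 directly to $\Gamma_h$, noting that a full Gram matrix dominates that of its core. For every fixed subspace $U$, this gives
$$
\mathbb E\,\mathbb E_b\big[(W_h+\Gamma_h)^2\mathbf 1\{\phi\in U\}\big]\le\mathcal L\dim(U)/n.\tag{11}
$$

For the first term of (9), let $U$ be the range of $\Sigma_h^*$ and set $F=(W_h+\Gamma_h)\mathbf 1\{\phi\in U\}$. Under $\pi^*$, the feature lies in $U$ almost surely. Also $F$ vanishes at $\bot$. By Cauchy–Schwarz and $\pi_b\ge1/\kappa$,
$$
\mathbb E_*(W_h+\Gamma_h)\le\mathbb E_b\big[\rho_h\max_aF(s_h,a)\big]\le\sqrt{C\kappa\,\mathbb E_bF^2}.
$$
By (11) and Jensen's inequality, the expectation of this is at most $\mathcal L\sqrt{Cr/n}$.

For the second term, let $F'=\max_aW_h(\cdot,a)^2\le B^2$. Then
$$
\mathbb E_*F'\le\min\big\{B^2,\ B\sqrt{C\,\mathbb E_bF'},\ D\,\mathbb E_bF'\big\}.\tag{12}
$$
Taking $U=\mathbb R^d$ in (11) gives $\mathbb E\,\mathbb E_bF'\le\mathcal Ld/n$. Substituting into (9) proves the first claim.

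**Step (3): Observed rewards.** Run Algorithm 2 with $\hat Q_h=W_h=Y_h=0$, adding the observed reward to the regression target. Then (8) holds with $G_h=r_h+\mathbb P_h\tilde V_{h+1}$, and (9) holds with only the $\Gamma_h$ term. Step (2) gives $\mathcal L\sqrt{Cr/n}$. ∎

## C Proof for Theorem 5.1

The choice of $\lambda$ gives $\beta\le\lambda$. Every leverage is at most $1/\lambda$, so the core is the whole fold.

Let $x$ be random with $\|x\|\le1$ and second moment $\Sigma$, and let $\Omega\succeq I$ be fixed. The Sherman–Morrison formula gives
$$
\mathbb E(\Omega+xx^\top)^{-1}\preceq\Omega^{-1}-\tfrac12\Omega^{-1}\Sigma\Omega^{-1}\preceq(\Omega+\Sigma/2)^{-1}.
$$
Applying this to one sample at a time yields
$$
\mathbb E\Big(\lambda I+\sum_{i=1}^mx_ix_i^\top\Big)^{-1}\preceq(\lambda I+m\Sigma/2)^{-1}.
$$
In both algorithms $\Sigma\succeq\Sigma_h^b/A$, using (10) for Algorithm 1. Hence, for every $z$,
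$$
\mathbb E\,(W_h+\Gamma_h)(z)^2\le\mathcal L\,\|\phi(z)\|^2_{(n\Sigma_h^b+I)^{-1}}.
$$
By Jensen's inequality, the first term of (9) is at most $\mathcal Ld^{\rm pop}$. Also $\mathbb E\,\mathbb E_bF'\le\mathcal Ld_n/n$, so (12) bounds the second term. ∎

## D Auxiliary Lemmas

### D.1 The Core Preserves Every Subspace

**Lemma D.1.** Let $x,x_1,\dots,x_m$ be i.i.d. with norm at most $1$, and let $S$ be the core of $x_1,\dots,x_m$. For every subspace $U$ of dimension $k$,
$$
\mathbb E\big[\min\{1,\|x\|^2_{\Lambda_S^{-1}}\}\mathbf 1\{x\in U\}\big]\le\frac{2k}{m+1}\Big(1+\beta\log\Big(1+\frac{m+1}\lambda\Big)\Big).
$$

*Proof.* Put $x_{m+1}=x$. Let $S'$ be the core of $\{i\le m+1:x_i\in U\}$ at the stricter threshold $1/(2\beta)$.

Each deletion multiplies the determinant of the Gram matrix restricted to $U$ by at most $1-1/(2\beta)$. This determinant stays between $\lambda^k$ and $(\lambda+m+1)^k$. So at most $2\beta k\log(1+(m+1)/\lambda)$ indices are deleted.

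If $m+1\in S'$, then $\Lambda_{S'\setminus\{m+1\}}\succeq\Lambda_{S'}/2$. Thus $S'\setminus\{m+1\}$ is admissible at threshold $1/\beta$ and is contained in $S$. It follows that $\|x\|^2_{\Lambda_S^{-1}}\le2\|x\|^2_{\Lambda_{S'}^{-1}}$.

The claim follows from exchangeability and $\sum_{i\in S'}\|x_i\|^2_{\Lambda_{S'}^{-1}}\le k$. ∎

### D.2 Proof for Lemma 4.1

New notation in this proof is local. Pad with zero vectors and fair-coin labels so that there are exactly $m$ points. Put
$$
p_i=\sigma(x_i\cdot\theta),\qquad\tau=1+\sqrt\lambda R',\qquad\ell=1/\beta,\qquad\varsigma=1+\sqrt\ell\,\tau .
$$
We write $K$ for quantities $(e^BL)^{O(1)}$ whose exponents do not depend on $c_1$. Since $\sqrt\ell\,\varsigma\le2\chi^{-1/2}$, taking $c_1$ large makes $K\sqrt\ell\,\varsigma$ as small as needed. The dot product is extended bilinearly to complex vectors.

We use the Maurey–Pisier inequality (Pisier, 1986). For a Lipschitz function $F$ of a standard Gaussian vector, it states that
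$$
\|F-\mathbb EF\|_L\le c\sqrt L\,\big\|\,|\nabla F|\,\big\|_L,\qquad\text{where }\|X\|_L=(\mathbb E|X|^L)^{1/L}.
$$

**Step (1): The estimator.** Define the modified link
$$
g(z)=\sigma(z)+\tfrac1L\log\big(1+e^{L(z-B-1)}\big)-\tfrac1L\log\big(1+e^{-L(z+B+1)}\big).
$$
On $[-B,B]$ we have $|g-\sigma|\le e^{-L}$. On $\mathbb R$ we have $\mu\le g'\le3$, with $\mu=e^{-B-3}$. On the strip $|\operatorname{Im}z|\le1/L$, the function $g$ is holomorphic and $|g''|\le K$.

Let $\varrho=16L^3$ and $a_\pm=1\pm1/(2\varrho)$. Put $\epsilon_j=a_+^j-ja_+^{j-1}/\varrho-a_-^j$. Taylor's theorem gives $|\epsilon_j|\le j^2/\varrho^2$ for $j\le L$. Draw an angle $\varphi$ whose density with respect to the uniform law is
$$
\frac{1-a_-^2}{|e^{\mathrm i\varphi}-a_-|^2}+2\sum_{j=1}^L\epsilon_j\cos j\varphi\ \ge\ \frac1{4\varrho}-\frac{2L^3}{\varrho^2}=\frac1{8\varrho}.
$$
Set $\omega=\varrho(a_+-e^{\mathrm i\varphi})$. Then $\operatorname{Re}\omega\ge1/2$ and $|\omega|\le3\varrho$. For $j\le L$ we have $\mathbb E(a_+-\omega/\varrho)^j=a_-^j+\epsilon_j$. By linearity,
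$$
\mathbb EP(\omega)=P(0)+P'(0)\qquad\text{whenever }\deg P\le L.\tag{13}
$$

Let $\omega_i$ be independent copies of $\omega$. Let $\tilde y_i$ be $y_i$ plus independent uniform noise on $[-\frac12,\frac12]$. Then $\tilde y_i$ has mean $p_i$ and density at least $e^{-B}/2$ on $[-\frac12,\frac32]$. Through quantile functions, each $\omega_i$ and each $\tilde y_i$ is a $K$-Lipschitz function of a standard Gaussian variable.

Choose $\eta=1/K\le1/(2L)$ so that $3\varrho\eta\sup|g''|\le\mu/4$. In the complex span of the $x_i$, consider the system
$$
\sum_i\omega_i\big(g(x_i\cdot\vartheta)-\tilde y_i\big)x_i+\lambda\vartheta=0,\qquad\max_i|\operatorname{Im}(x_i\cdot\vartheta)|\le\eta.\tag{14}
$$
On this convex region $\operatorname{Re}(\omega_ig')\ge\mu/4$, so (14) has at most one solution. Let $\hat\theta$ be its real part, or $0$ if there is no solution.

**Step (2): A globally defined equation.** Let $\theta^\circ$ be the real solution of $\sum_i(g(x_i\cdot\theta^\circ)-p_i)x_i+\lambda\theta^\circ=0$. Strong convexity gives
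$$
\mu\|\theta^\circ-\theta\|_\Lambda\le\sqrt m\,e^{-L}+\sqrt\lambda R'\le\tau.\tag{15}
$$
Put $f_i=x_i\cdot\theta^\circ$ and $b_i=p_i-g(f_i)$. By (15), $\|b\|_2\le K\tau$ and $\|b\|_\infty\le K\varsigma$. Let $v_i=\Lambda^{-1/2}x_i$. Then $\|v_i\|^2\le\ell$, and $\|\sum_i\alpha_iv_i\|\le\|\alpha\|_2$ for all $\alpha\in\mathbb C^m$.

Let $\Pi$ be the projection onto the disc $|z|\le\eta$, and set
$$
g_i(z)=g(f_i+\Pi z)+g'(f_i)(z-\Pi z).
$$
The map $g_i(z)-g'(f_i)z$ is $\mu/(12\varrho)$-Lipschitz. For labels $t_i\in[-\frac12,\frac32]$, define
$$
\Phi(u)=\sum_i\omega_i\big(g_i(v_i\cdot u)-t_i\big)v_i+\lambda\Lambda^{-1}u+\sum_ib_iv_i .
$$
This map is continuous and satisfies $\operatorname{Re}\langle\Phi(u)-\Phi(u'),u-u'\rangle\ge\frac\mu4\|u-u'\|^2$ for the Hermitian inner product. It therefore has a unique zero $u$, and
$$
\|u-u'\|\le K\|\Phi(u')\|\quad\text{for all }u'.\tag{16}
$$

Let $u^j$ be the zero when $t_i=\tilde y_i$ for $i\le j$ and $t_i=p_i$ for $i>j$. Put $Z_j=\max_i|v_i\cdot u^j|$. If $Z_m\le\eta$, then $\theta^\circ+\Lambda^{-1/2}u^m$ solves (14).

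**Step (3): Concentration.** We have $|g_i(v_i\cdot u^j)-t_i|\le K(\varsigma+Z_j)$. By (16), $u^j$ is a bounded Lipschitz function of the underlying Gaussian vector, and its derivative has operator norm at most $K(\varsigma+Z_j)$.

Let $N_j$ be the supremum of $\|v\cdot u^j\|_L$ over real unit vectors $v$. The Maurey–Pisier inequality, applied to real and imaginary parts, gives
$$
N_j\le\|\mathbb Eu^j\|+K(\varsigma+\|Z_j\|_L).
$$
Also $\|Z_j\|_L\le m^{1/L}\sqrt\ell\,N_j\le3\sqrt\ell\,N_j$. Since $K\sqrt\ell$ is small, we obtain $N_j\le2\|\mathbb Eu^j\|+K\varsigma$.

For $j=0$ we have $\Phi(0)=\sum_i(1-\omega_i)b_iv_i$. Since $\mathbb E\omega_i=1$, independence and (16) give $\|\mathbb Eu^0\|\le K\sqrt\ell\,\|b\|_2\le K\varsigma$. With Markov's inequality, we conclude that
$$
\|\mathbb Eu^j-\mathbb Eu^0\|\le1\quad\Longrightarrow\quad N_j\le K\varsigma\ \text{ and }\ \Pr(Z_j>\eta/4)\le e^{-L}.\tag{17}
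$$

**Step (4): Replacing one label.** We prove by induction that $\|\mathbb Eu^j-\mathbb Eu^{j-1}\|\le3e^{-L}$. Since $3me^{-L}\le1$, the induction hypothesis lets us apply (17) at $j-1$.

Condition on all variables except $(\omega_j,\tilde y_j)$. For complex $|w|\le9\varrho$, let $U(w,t)$ be the zero of $\Phi$ with $(\omega_j,t_j)$ replaced by $(w,t)$. This replacement perturbs $\Phi$ by a $K\ell$-Lipschitz map, so existence, uniqueness and (16) persist.

The vector $u^-=U(0,t)$ does not depend on $t$. With $Z^-=\max_i|v_i\cdot u^-|$, inequality (16) gives
$$
\|U(w,t)-u^-\|\le K\sqrt\ell\,(\varsigma+Z^-).\tag{18}
$$

Suppose first that $Z^-\le\eta/2$. Then (18) is at most $\eta/4$, so $|v_i\cdot U(w,t)|\le3\eta/4$ for all $i$. The projections $\Pi$ are inactive, and the implicit function theorem shows that $U$ is holomorphic in $w$. It also gives
$$
\partial_wU(0,t)=-\big(g_j(v_j\cdot u^-)-t\big)\,\big[\partial_u\Phi(u^-)\big]^{-1}v_j ,
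$$
where the Jacobian is taken at $w=0$. This expression is affine in $t$.

By Cauchy's estimate, the coefficient of $w^s$ in $U$ has norm at most $(9\varrho)^{-s}$ for $s\ge1$. Hence (13) yields
$$
\big\|\mathbb E_\omega U(\omega,t)-u^--\partial_wU(0,t)\big\|\le\sum_{s>L}3^{-s}\le e^{-L}.
$$
Because $\mathbb E\tilde y_j=p_j$, the conditional means of $u^j$ and $u^{j-1}$ differ by at most $2e^{-L}$.

Suppose instead that $Z^->\eta/2$. Then (18) gives
$$
Z_{j-1}\ge Z^--K\ell(\varsigma+Z^-)>\eta/4 .
$$
By (17), this case has probability at most $e^{-L}$. By (16), we always have $\|u^j-u^{j-1}\|\le K\sqrt\ell\le1$. This completes the induction.

**Step (5): Conclusion.** Apply (17) at $j=m$, and fix $x$. With probability at least $1-2e^{-L}\ge1-\delta$, we have both $Z_m\le\eta/4$ and
$$
|\Lambda^{-1/2}x\cdot u^m|\le K\varsigma\|x\|_{\Lambda^{-1}}.
$$
On this event, $\hat\theta=\theta^\circ+\Lambda^{-1/2}\operatorname{Re}u^m$. By (15) and $\varsigma\le2\tau$,
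$$
|x\cdot(\hat\theta-\theta)|\le K\tau\|x\|_{\Lambda^{-1}}\le\beta\|x\|_{\Lambda^{-1}}.\qquad∎
$$
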